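\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Nor}{\mathcal{N}}

\begin{document}

\title{\bf Normal Estimators for Margin-Based Loss Functions in Nearly Linear Dimension, Without a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the coefficient vector that minimizes a margin-based risk when no model is assumed for the outcome, and when the number of features may be as large as the sample size divided by a power of its logarithm. For logistic, Savage, Gaussian and other analytic losses, a randomized estimator is constructed whose whole distribution is normal, apart from a negligible error in total variation. The estimator is centered at the population minimizer, and its covariance is known and agrees with the sandwich matrix to first order. The construction rests on a dimension-free theorem for general losses: a finite sample can be converted into nearly exact independent draws from the Gibbs distribution of the \emph{population} risk, at a cost per draw given by the ratio of the variance of the score to its sensitivity. It follows that a sample from any sub-exponential distribution can be converted into a normal observation of its mean with almost no loss of information. The variance of that observation is shown to be optimal, and the range of dimensions optimal up to logarithmic factors.
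\end{abstract}

\section{Introduction}

A margin-based loss is chosen for what its minimizer does at the population level. Buzas (2023) characterized the losses that are conformable to a given link, showed that they give unbiased estimating equations, and computed the variance and sensitivity of their scores. With few features, these two quantities settle the question of inference, since the empirical minimizer is approximately normal with the sandwich covariance. No model for the outcome is needed for this. With many features the approximation breaks down, and it is natural to ask whether the fault lies with the problem or with the estimator.

This paper shows that it lies with the estimator. With $n$ observations on $p$ sub-Gaussian features, and $p$ as large as $n$ divided by a power of $\log n$, there is an estimator that is normal in total variation about the population minimizer (Theorem \ref{main}). Its covariance is computed from the data and is the sandwich covariance to first order. The statement concerns all $p$ coordinates jointly, so every confidence set, test or selection rule designed for a normal vector keeps its guarantee. The conditional distribution of the outcome is arbitrary, and the loss need not be convex.

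Two general results lead to this one. Theorem \ref{gibbs} shows how to sample from a density proportional to the exponential of minus the population risk, although that risk is unknown. The number of observations used per draw is the ratio of variance to sensitivity, and the dimension does not enter. Theorem \ref{mean} specializes this to a randomized central limit theorem in total variation. Sampling error can thus be replaced by normal error of known variance. Normal error in a margin can in turn be removed by a corrected score, which is the use for Gaussian-type weights recalled in Example 6 of Buzas (2023).

Classical normal limits for a single contrast require roughly $p^2/n\rightarrow0$, see Portnoy (1988) and He and Shao (2000). For general estimating equations, Lin et al.\ (2024) showed that the jackknife extends the range to roughly $p=o(n^{2/3})$. Higher-order corrections go further for one real functional in particular settings, including least squares, see Koltchinskii (2022) and Chang and Kuchibhotla (2026). Sur and Cand\`es (2019) allow $p$ proportional to $n$, assuming normal features and a correct logistic model. None of these gives a normal approximation in total variation for the whole vector. Transformations of data into normal data go back to Le Cam. Those of Grama and Nussbaum (1998) and Lou et al.\ (2024) start from a specified family of distributions, whereas here the distribution is unspecified.

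Several ingredients are borrowed. Poisson auxiliary variables remove an intractable exponent in Beskos et al.\ (2006) and Zhang and De Sa (2019). Chen et al.\ (2026) obtain high-accuracy log-concave sampling from stochastic gradients; what is needed here is in addition a sample cost that is free of the dimension and has the exact leading constant. Markov chains driven by data and having a known invariant distribution were proposed for logistic rating models by Brinkhuis and Maris (2009) and Bolsinova et al.\ (2022). The reuse of observations is modeled on the theorem of Burke (1956) for queues, and the corrected score is that of Stefanski (1989).

\section{Notation and review of margin-based estimation}

Let $x\in\R^p$ be a feature vector, $y^*\in\{-1,1\}$ the class, and $z=y^*x$, so that the margin of a linear classifier is $z^T\beta$. The data are $n$ independent observations from an unknown distribution $P$. For a loss $\phi$, the risk is $R(\beta)=E\phi(z^T\beta)$, with minimizer $\beta^*$. The sensitivity, variance and sandwich matrices are
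\[
A=E[\phi''(z^T\beta^*)zz^T],\qquad B=E[\phi'(z^T\beta^*)^2zz^T],\qquad \Omega=A^{-1}BA^{-1}.
\]
If $\Pr(y^*=1\mid x)=G(x^T\beta)$ for a symmetric distribution function $G$, and $\phi$ is non-increasing and conformable to $G$, meaning $\phi'(-v)/\phi'(v)=G(v)/(1-G(v))$, then the risk is minimized at the regression coefficient. No such model is assumed below.

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|_{op}$, and $\preceq$ is the usual order on symmetric matrices. A random vector $U$ is called \emph{$\nu$-sub-exponential} if $E\exp(|u^TU|/\nu)\le2$ for every unit vector $u$. Relative entropy is denoted $\KL$.

\begin{definition}
A procedure {\bf produces} a distribution $Q_P$ {\bf with error} $\epsilon$ if it is a randomized function of the data, not depending on $P$, whose output has distribution within $\epsilon$ of $Q_P$ in total variation.
\end{definition}

The distribution of the output is taken over both the data and the randomization, as is appropriate for coverage and level. When procedures are applied in succession to fresh data, their errors add. A known normal covariance can always be enlarged by adding independent noise.

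Write $\Pi_\Lambda$ for the distribution of a Poisson process with finite mean measure $\Lambda$. A sample from $P$ whose size is Poisson with mean $N$ has distribution $\Pi_{NP}$. The following facts are in Last and Penrose (2018). Keeping each point $z$ independently with probability $w(z)$ turns $\Pi_\Lambda$ into $\Pi_{w\Lambda}$. For bounded positive $w$,
\begin{equation}\label{density}
\frac{d\Pi_{w\Lambda}}{d\Pi_\Lambda}(\omega)=\exp\Big\{-\int(w-1)\,d\Lambda\Big\}\prod_{z\in\omega}w(z).
\end{equation}
For $f\ge0$, the Mecke formula states that $E\sum_{z\in\omega}f(z,\omega)=\int Ef(z,\omega\cup\{z\})\,\Lambda(dz)$.

If a point process with distribution $Q$ has mean measure $r\Lambda$, where $0\le r\le\bar r$ and $\bar r\ge1$, then
\begin{equation}\label{poisKL}
\KL(Q\|\Pi_\Lambda)\ \ge\ \int(r\log r-r+1)\,d\Lambda\ \ge\ \frac1{2\bar r}\int(r-1)^2\,d\Lambda .
\end{equation}
To see this, apply the variational formula for relative entropy to $\sum_{z\in\omega}f(z)$. By \eqref{density} it gives the lower bound $\int(fr-e^f+1)\,d\Lambda$, and one lets $f$ tend to $\log r$. The second inequality holds because $r\log r$ has second derivative at least $1/\bar r$.

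A density $\pi$ on a convex set satisfies the \emph{log-Sobolev inequality with matrix $S$} if
\[
\KL(\nu\|\pi)\le\frac12\int\big|S^{-1/2}\nabla\log(\nu/\pi)\big|^2\,d\nu
\]
for every positive, continuously differentiable density $\nu$. This holds when $-\nabla^2\log\pi\succeq S$, see Bobkov and Ledoux (2000). If $\pi$ is multiplied by $e^h$ with $|h|\le\epsilon$ and renormalized, it continues to hold with $e^{-2\epsilon}S$ (Holley and Stroock, 1987).

\section{Sampling from the population risk}

In this section $z$ is an observation of any kind. Let $\Theta\subset\R^p$ be compact and convex with non-empty interior. Let $V(\theta)$ be a known penalty and $\ell(\theta,z)$ a known loss, both continuously differentiable in $\theta$, with $|\ell|\le M$ and $E\sup_\theta|\nabla\ell(\theta,z)|<\infty$. The target is the density
\[
\pi(\theta)\ \propto\ \exp\{-V(\theta)-E\ell(\theta,z)\},\qquad\theta\in\Theta ,
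\]
which depends on $P$.

\subsection{The exchange step}

Fix $0<\varepsilon<1$ and put $\rho=(1-\varepsilon)/(1+\varepsilon)$.

\begin{definition}\label{exchange}
{\bf Exchange step at intensity $N$}: Let $N'=N/(1+\varepsilon)$, suppose $M\le\varepsilon N'$, and put $w(\theta,z)=1-\ell(\theta,z)/N'\in[1-\varepsilon,1+\varepsilon]$. A value $\theta$ and a finite sample $\omega$ are updated as follows.
\begin{enumerate}
\item Keep each $z\in\omega$ with probability $w(\theta,z)/(1+\varepsilon)$. Call the result $\omega^\circ$.
\item Draw $\theta'$ from the density $q(\cdot\mid\omega^\circ)\propto e^{-V(\cdot)}\prod_{z\in\omega^\circ}w(\cdot,z)$ on $\Theta$.
\item Keep each $z\in\omega^\circ$ with probability $(1-\varepsilon)/w(\theta',z)$. Call the result $\omega'$.
\end{enumerate}
\end{definition}

The step makes no use of $P$, and yet it preserves $\pi$ for every $P$. It also returns most of the sample in a condition to be used again.

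\begin{lemma}\label{burke}
If $(\theta,\omega)\sim\pi\otimes\Pi_{NP}$, then $(\theta',\omega')\sim\pi\otimes\Pi_{\rho NP}$.
\end{lemma}
\begin{proof}
Given $\theta$, the sample $\omega^\circ$ is Poisson with mean measure $w(\theta,\cdot)N'P$. By \eqref{density}, its density with respect to $\Pi_{N'P}$ is $e^{E\ell(\theta,z)}\prod_{z\in\omega^\circ}w(\theta,z)$. On multiplying by $\pi(\theta)$ the population risk cancels, so $q(\cdot\mid\omega^\circ)$ is the conditional density of $\theta$ given $\omega^\circ$. Hence $(\theta',\omega^\circ)$ has the same distribution as $(\theta,\omega^\circ)$. Given $\theta'$, the last thinning then yields a Poisson process with mean measure $(1-\varepsilon)N'P=\rho NP$, which is free of $\theta'$.
\end{proof}

\subsection{Reusing the observations}

Start with independent $\theta_1,\dots,\theta_K$ having density proportional to $e^{-V}$. Let $\omega_0\sim\Pi_{sP}$ be a fresh block of data. For $k=1,\dots,K$, apply the exchange step at intensity $s\rho^{k-1}$ to $(\theta_k,\omega_{k-1})$, obtaining $(\theta_k',\omega_k)$. Then discard $\omega_K$ and repeat with a new block.

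The first $k$ values evolve without reference to the others. Let $H_k(j)$ be the relative entropy of their joint distribution after $j$ blocks with respect to $\pi^{\otimes k}$, and let $H_0(j)=0$. The following condition says that the variance of the score is at most $s$ times the sensitivity.

\medskip\noindent
{\bf (V)} For some positive definite $S$, which need not be known, $\pi$ satisfies the log-Sobolev inequality with matrix $S$, and $E[\nabla\ell(\theta,z)\nabla\ell(\theta,z)^T]\preceq sS$ for all $\theta\in\Theta$.

\begin{lemma}\label{recursion}
Under (V), for $1\le k\le K$ and $j\ge1$,
\[
H_k(j-1)-H_k(j)\ \ge\ \rho^{3K}\{H_k(j)-H_{k-1}(j)\}.
\]
\end{lemma}
\begin{proof}
Consider block $j$, and write $\vartheta=(\theta_1',\dots,\theta_k')$ for the updated values. By Lemma \ref{burke}, the randomized map from $(\theta_1,\dots,\theta_k,\omega_0)$ to $(\vartheta,\omega_k)$ sends $\pi^{\otimes k}\otimes\Pi_{sP}$ to $\pi^{\otimes k}\otimes\Pi_{s\rho^kP}$. The data processing inequality and the chain rule give
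\begin{equation}\label{flux}
H_k(j-1)\ \ge\ H_k(j)+E\,\KL\big(\operatorname{law}(\omega_k\mid\vartheta)\,\big\|\,\Pi_{s\rho^kP}\big).
\end{equation}
It remains to bound the last term from below.

First the conditional mean measure of $\omega_k$ is bounded, by an argument familiar from differential privacy (McSherry and Talwar, 2007). Fix the old values and $\omega_0$, and add one point $z$ to $\omega_0$. Write the joint density of $\vartheta$ and of all thinning decisions as a product, in the order in which they are drawn. The factors for the decisions on the other points are unchanged. Each of the $k$ factors $q$ is either unchanged or multiplied by $w(\theta_i',z)/\int w(\cdot,z)\,q\le1/\rho$. The factors for the decisions on $z$ sum to one when everything else is held fixed. Adding a point therefore multiplies the density of $\vartheta$ by at most $\rho^{-k}$. By the Mecke formula, for $f\ge0$,
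\begin{equation}\label{mecke}
E\sum_{z\in\omega_k}f(z,\vartheta)\ \le\ E\sum_{z\in\omega_0}f(z,\vartheta)\ \le\ s\rho^{-k}\int Ef(z,\vartheta)\,P(dz).
\end{equation}
Thus, given $\vartheta$, the mean measure of $\omega_k$ is $r_\vartheta\,s\rho^kP$ for a function $0\le r_\vartheta\le\rho^{-2k}$. By \eqref{poisKL}, the last term of \eqref{flux} is at least
\begin{equation}\label{flux2}
\tfrac12\,s\rho^{3k}\,E\int(r_\vartheta-1)^2\,dP .
\end{equation}

Next, the same function $r_\vartheta$ determines the score of $\theta_k'$. Let $\omega^\circ$, $w$ and $N'$ refer to the $k$th exchange step, so that $(1-\varepsilon)N'=s\rho^k$. The conditional density of $\theta_k'$ given $\theta_1',\dots,\theta_{k-1}'$ is
\[
\nu(\cdot)=E[q(\cdot\mid\omega^\circ)\mid\theta_1',\dots,\theta_{k-1}'].
\]
It may be differentiated under the expectation, since $q$ is at most a constant times $\rho^{-\#\omega_0}$ and $\sup_\theta|\nabla\ell|$ is integrable. Therefore
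\begin{align*}
\nabla\log\nu(\theta_k')+\nabla V(\theta_k')
&=-E\Big[\sum_{z\in\omega^\circ}\frac{\nabla\ell(\theta_k',z)}{N'w(\theta_k',z)}\ \Big|\ \vartheta\Big]\\
&=-\frac1{s\rho^k}E\Big[\sum_{z\in\omega_k}\nabla\ell(\theta_k',z)\ \Big|\ \vartheta\Big]
=-\int\nabla\ell(\theta_k',z)\,r_\vartheta(z)\,P(dz).
\end{align*}
The second equality holds because the last thinning keeps $z$ with probability $(1-\varepsilon)/w(\theta_k',z)$. Subtracting the corresponding expression for $\pi$ gives
\[
\nabla\log(\nu/\pi)(\theta_k')=-\int\nabla\ell(\theta_k',z)\{r_\vartheta(z)-1\}\,P(dz).
\]
The chain rule, the log-Sobolev inequality, and the Cauchy--Schwarz inequality with (V) now yield
\[
H_k(j)-H_{k-1}(j)=E\,\KL(\nu\|\pi)\le\frac s2\,E\int(r_\vartheta-1)^2\,dP .
\]
Comparison with \eqref{flux} and \eqref{flux2} proves the lemma.
\end{proof}

The recursion says that each block brings about one more of the values $\theta_k$ to the target. The next theorem makes this precise.

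\begin{theorem}\label{gibbs}
Suppose (V) holds with a known $s\ge4$. Let $0<\delta\le1/10$, and suppose
\[
M\le\frac{\delta s}{20K},\qquad n\ge(1+7\delta)Ks .
\]
Then $\pi^{\otimes K}$ can be produced from $n$ observations with error $\sqrt s\,e^{-\delta^2K}$.
\end{theorem}
\begin{proof}
Assume $K\ge1/\delta$, as otherwise the bound exceeds one. Take $\varepsilon=\delta/(10K)$ and use $J=\lceil(1+5\delta)K\rceil\le(1+6\delta)K$ blocks. Put $a=\rho^{3K}$. Then $a\ge1-6K\varepsilon=1-0.6\delta$ and $aJ\ge(1+4\delta)K$. Every exchange step has $N'\ge s/2$, so $M\le\varepsilon N'$ as required.

Lemma \ref{recursion} reads $(1+a)H_k(j)\le H_k(j-1)+aH_{k-1}(j)$, and the boundary values satisfy $H_0(j)=0$ and $H_k(0)\le2MK$. The array $2MK(1-\delta)^{-k}(1+a\delta)^{-j}$ satisfies the recursion with equality and dominates the boundary values. By induction it dominates $H_k(j)$. Consequently
\[
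H_K(J)\le2MK\exp\{K\delta(1+\delta)-aJ\delta(1-\delta/2)\}\le2MKe^{-2\delta^2K}.
\]
By Pinsker's inequality the output is within $\sqrt{MK}\,e^{-\delta^2K}$ of $\pi^{\otimes K}$.

The number of observations required is Poisson with mean $Js\le(1+6\delta)Ks$. It exceeds $n$ with probability at most $\exp\{-\delta^2Ks/(2+14\delta)\}\le e^{-\delta^2K}$, and in that case an arbitrary value is returned. Finally, $\sqrt{MK}+1\le\sqrt s$.
\end{proof}

\begin{example}
Take $V=0$ and $\ell(\theta,z)=\lambda\{\phi(z^T\theta)-\phi(z^T\theta_0)\}$, so that $\pi\propto e^{-\lambda R}$. Suppose that $\nabla^2R\succeq A_0$ and $E[\phi'(z^T\theta)^2zz^T]\preceq\gamma A_0$ on $\Theta$, for a positive definite $A_0$. Then (V) holds with $S=\lambda A_0$ and $s=\lambda\gamma$. If $\Theta$ is small enough for the bound on $M$, each draw costs about $\lambda\gamma$ observations. For a conformable loss with weight function $g$ and a correct model, Lemma 3 of Buzas (2023) shows that the conditional variance and sensitivity at the true coefficient are in the ratio $g/g_L$, where $g_L$ is the likelihood weight. The weight function therefore governs the cost, and the ratio is one for likelihood loss.
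\end{example}

\section{Normal observations of a mean}

When $V$ is quadratic and $\ell$ is linear, $\pi$ is normal, and the $K$ draws can be averaged. Let $U_1,\dots,U_n$ be independent copies of $U\in\R^p$, with unknown mean $\mu$ and unknown covariance satisfying $\operatorname{Cov}(U)\preceq I$. Any known upper bound on the covariance reduces to this case. In this section $C$ denotes an absolute constant.

\begin{theorem}\label{mean}
Let $0<\delta\le1/100$ and $L\ge\max(1,\log n)$, and put $m=\lceil\delta n\rceil$. Suppose a norm $\|\cdot\|\ge|\cdot|$ and a number $D\ge1$ are known such that
\begin{enumerate}
\item $E\exp\{|\theta^T(U-\mu)|/\|\theta\|\}\le2$ for all $\theta\ne0$;
\item $\Pr(\|\xi\|>D)\le e^{-3L}$, both for $\xi\sim\Nor(0,I)$ and for $\xi=m^{-1/2}\sum_{i\le m}(U_i-\mu)$.
\end{enumerate}
If $n\ge CD^2L^5/\delta^8$, then $\Nor(\mu,(1+12\delta)I/n)$ can be produced with error $e^{-L}$.
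\end{theorem}
\begin{proof}
Let $b$ be the mean of the first $m$ observations. Condition on these, and on the event $\|b-\mu\|\le D/\sqrt m$, which fails with probability at most $e^{-3L}$. Put
\[
K=\Big\lceil\frac{3L}{\delta^2}\Big\rceil,\quad s=\frac{n-m}{(1+7\delta)K},\quad M=\frac{\delta s}{20K},\quad\lambda=\frac{\sqrt s}{1+\delta},\quad\alpha=\lambda(\mu-b).
\]
Since $\lambda^2\le m$, we have $\|\alpha\|\le D$. Up to absolute constants, $M$ equals $\delta^5n/L^2$ and $M/(\lambda D)$ equals $\delta^4\sqrt n/(L^{3/2}D)$. For large $C$ it follows that $s\ge4$, $M\ge8D^2$, $M\ge100\lambda DL$ and $|b-\mu|^2\le\delta$.

Let $\chi$ be a smooth function with $|\chi|\le M$, $0\le\chi'\le1$, and $\chi(t)=t$ for $|t|\le M/2$. Theorem \ref{gibbs} will be applied to the remaining observations with
\[
\Theta=\{\|\theta\|\le2D\},\qquad V(\theta)=|\theta|^2/2,\qquad\ell(\theta,U)=-\chi(W_\theta),
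\]
where $W_\theta=\lambda\theta^T(U-b)=\lambda\theta^T(U-\mu)+\theta^T\alpha$. On $\Theta$ we have $|\theta^T\alpha|\le2D^2\le M/4$, and therefore
\begin{equation}\label{clip}
\Pr(|W_\theta|>M/2)\le2\exp\{-M/(8\lambda D)\}\le e^{-10L}.
\end{equation}
Since $EW_\theta^2\le n^2$, the Cauchy--Schwarz inequality gives $|E\ell(\theta,U)+\theta^T\alpha|\le e^{-4L}$.

Thus $\pi$ is the $\Nor(\alpha,I)$ density, restricted to $\Theta$ and multiplied by $e^h$ with $|h|\le e^{-4L}$. It is within $2e^{-3L}$ of $\Nor(\alpha,I)$ in total variation, and it satisfies the log-Sobolev inequality with $S=I/(1+\delta)$. Also
\[
E[\nabla\ell\,\nabla\ell^T]\preceq\lambda^2(1+|b-\mu|^2)I\preceq sS,
\]
so (V) holds.

Let $\bar\theta$ be the average of the $K$ values given by Theorem \ref{gibbs}. Then $b+\bar\theta/\lambda$ has distribution $\Nor(\mu,I/(K\lambda^2))$, which is free of $b$, with total error at most $(1+\sqrt s+2K)e^{-3L}\le e^{-L}$. Lastly,
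\[
\frac n{K\lambda^2}\le\frac{(1+7\delta)(1+\delta)^2}{1-2\delta}\le1+12\delta .\qedhere
\]
\end{proof}

\begin{corollary}\label{subexp}
Suppose $U-\mu$ is $\kappa$-sub-exponential, with $\kappa\ge1$ known. Then the conclusion of Theorem \ref{mean} holds whenever $n\ge C\kappa^4pL^7/\delta^8$.
\end{corollary}
\begin{proof}
Take $\|\theta\|=\kappa|\theta|$. By Bernstein's inequality, each coordinate of either vector $\xi$ is $C\kappa$-sub-exponential. Minkowski's inequality gives $(E|\xi|^t)^{1/t}\le C\kappa t\sqrt p$ for $t\ge2$. Markov's inequality with $t=3L$ then allows $D=C\kappa^2L\sqrt p$.
\end{proof}

Apart from the error term, the output depends on $P$ only through $\mu$. The unknown covariance and all higher cumulants have been removed.

\begin{example}
Let $U=xx^T/\sqrt2$, where $x\sim\Nor(0,\Sigma)$ in $\R^k$ and $\Sigma\preceq I$. Here $p=k(k+1)/2$ and $\kappa$ is an absolute constant. For $\Sigma=I$ the sample mean is a scaled Wishart matrix, which is far from its normal approximation when $n/k^3\rightarrow0$ (Bubeck et al., 2016). The ordinary central limit theorem in total variation therefore stops at $p$ of order $n^{2/3}$, whereas Corollary \ref{subexp} applies up to $p$ of order $n/\log^7n$.
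\end{example}

\subsection{Computation}

The only substantial operation is the draw from $q(\cdot\mid\omega^\circ)$. In the proof of Theorem \ref{mean}, this density may be restricted to the convex set on which $|W_\theta|\le M/2$ for every point of $\omega^\circ$. By \eqref{mecke} and \eqref{clip}, doing so in all $JK$ steps changes the output by at most $2JKse^{-10L}$ in total variation. On that set $w$ is affine in $\theta$, so the density is log-concave. The procedure of Corollary \ref{subexp} can therefore be carried out in polynomial time, with negligible further error, using the sampler of Lov\'asz and Vempala (2006).

\subsection{Limits on the variance and the dimension}

The variance in Corollary \ref{subexp} is optimal to first order, and the restriction on $p$ is necessary apart from the logarithms.

\begin{theorem}\label{lower}
Fix $v>0$. Suppose that as $n\rightarrow\infty$, $\Nor(\mu,vI/n)$ can be produced with error tending to zero, uniformly over normal distributions on $\R^p$ with covariance at most $I$. Then $v\ge1$ and $\limsup p/n\le v$.
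\end{theorem}
\begin{proof}
For covariance $I$ and two means at distance $n^{-1/2}$, the samples are at total variation distance $2\Phi(1/2)-1$, where $\Phi$ is the standard normal distribution function. The targets are at distance $2\Phi(1/(2\sqrt v))-1$. A procedure cannot increase this distance, so $v\ge1$.

Suppose next that $p/n\ge v'>v$ along a subsequence. Draw $u$ uniformly from the unit sphere and $\mu$ from $\Nor(0,t^2I)$, and let $U_i\sim\Nor(\mu,I-uu^T)$. Let $\hat\mu$ be the output, and put $X=\sqrt n(\bar U-\mu)$ and $W=\sqrt n(\hat\mu-\bar U)$. Given $u$, the vector $X\sim\Nor(0,I-uu^T)$ is independent of the residuals $U_i-\bar U$. By taking $t$ large, we may treat $\bar U$ as independent of $u$, $X$ and the residuals, at a cost $o(1)$ in total variation.

Then $W$ and $X$ are independent given $u$. Moreover, by rotational symmetry, given $W$ and the residuals, $u$ is uniform on the unit sphere of a subspace of dimension $p-n+1$. By hypothesis $W+X$ is nearly $\Nor(0,vI)$ given $u$. Hence $u^TW=u^T(W+X)$ converges in distribution to $\Nor(0,v)$, and $|W+X|^2/p\rightarrow v$ in probability. Since $|X|^2/p\rightarrow1$ and $W^TX=O_P(|W|)$, it follows that $|W|^2/p\rightarrow v-1$. For any $\epsilon>0$,
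\[
E\big[(u^TW)^2;\ |W|^2\le(v-1+\epsilon)p\big]\le\frac{(v-1+\epsilon)p}{p-n+1}.
\]
Fatou's lemma gives $v\le(v-1)v'/(v'-1)$, that is $v'\le v$, which is a contradiction.
\end{proof}

\section{Normal estimators for margin-based loss}

The minimizer $\beta^*$ is a nonlinear function of $P$, so Theorem \ref{mean} does not apply to it directly. The following conditions are assumed, with known constants $\kappa\ge1$ and $r_0$.

\medskip\noindent
{\bf (A1)} $E\exp\{(u^Tx)^2/\kappa^2\}\le2$ for every unit vector $u$.

\smallskip\noindent
{\bf (A2)} $\phi'$ extends analytically to the strip $|\operatorname{Im}v|\le1$, and $|\phi'|\le\kappa$ there.

\smallskip\noindent
{\bf (A3)} $|\beta^*|\le r_0$, $B\succeq I/\kappa$, and $R(\beta)-R(\beta^*)\ge|\beta-\beta^*|^2/\kappa$ whenever $|\beta|\le r_0+1$.

\medskip
The features may be dependent, and they may be discrete. Condition (A2) holds for logistic loss $\log(1+e^{-v})$ and Savage loss $(1+e^v)^{-2}$, because $e^v$ has positive real part on the strip. It also holds for the Gaussian loss of Buzas (2023), and for the probit-conformable loss with $\phi'=\Phi-1$. From here on, $C$ denotes a constant depending only on $\kappa$ and $r_0$.

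\begin{theorem}\label{main}
Assume (A1)--(A3). Let $L\ge\max(C,\log n)$ be an integer, and suppose $n\ge pL^{26}$. There are a randomized estimator $\hat\beta$ and a positive definite statistic $\hat\Omega$ such that the distribution of
\[
\big(\hat\Omega,\ \sqrt n\,\hat\Omega^{-1/2}(\hat\beta-\beta^*)\big)
\]
is within $e^{-L}$ in total variation of that of $(\hat\Omega,\xi)$, where $\xi\sim\Nor(0,I_p)$ is independent of $\hat\Omega$. Moreover, with probability at least $1-e^{-L}$,
\[
(1-C/L)\,\Omega\preceq\hat\Omega\preceq(1+C/L)\,\Omega .
\]
\end{theorem}

The proof occupies the rest of this section. It follows a Newton-type iteration on the population risk. The iterates are never known, but a normal observation of each one is converted into a normal observation of the next.

\subsection{The population iteration}

Put $m=\lfloor n/L^4\rfloor$ and $\eta=L^{-5}$, and note that $(p+L)/m\le4L^{-21}$. A \emph{batch} is a set of $m$ observations not previously used. By (A2) and Cauchy's estimate, $|\phi^{(j+1)}(v)|\le\kappa\,j!$ for real $v$. With (A1), this makes $\nabla^2R(\beta)$ and $E[\phi'(z^T\beta)^2zz^T]$ bounded and Lipschitz in $\beta$ for the operator norm, with constant $C$. By (A3), $\nabla R(\beta^*)=0$ and $A\succeq2I/\kappa$.

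Let $b$ minimize the empirical risk of one batch over $|\beta|\le r_0+1$. The increments $\phi(z^T\beta)-\phi(z^T\beta')$ are sub-Gaussian with constant $C|\beta-\beta'|$. By Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), the empirical risk is within $C\{(p+L)/m\}^{1/2}$ of $R$ throughout the ball, except with probability $e^{-3L}$. Then (A3) gives $|b-\beta^*|\le C\eta$.

From a second batch, let $\hat A$ and $\hat B$ be the averages of $\phi''(z^Tb)zz^T$ and $\phi'(z^Tb)^2zz^T$. Bernstein's inequality on a $1/4$-net of the sphere shows that they are within $C\{(p+L)/m\}^{1/2}$ of their expectations, except with probability $e^{-3L}$. Hence
\[
\|\hat A-A\|_{op}+\|\hat B-B\|_{op}\le C\eta .
\]
Condition on these two batches and on these bounds. Replacing $z$ by $\hat A^{-1/2}z$ and $\beta$ by $\hat A^{1/2}\beta$ changes only the constants, so assume $\hat A=I$.

With $a_j(z)=\phi^{(j+1)}(z^Tb)/j!$, so that $|a_j|\le\kappa$, define
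\[
c=\nabla R(b),\qquad\Gamma=I-\nabla^2R(b),\qquad Q(\Delta)=E\Big[z\sum_{j=2}^La_j(z)(z^T\Delta)^j\Big].
\]
The matrix $\Gamma$ is symmetric, with $\|\Gamma\|_{op}\le C\eta$. The population iterates are
\begin{equation}\label{iteration}
\Delta_0=0,\qquad\Delta_{t+1}=-c+\Gamma\Delta_t-Q(\Delta_t).
\end{equation}
By Taylor's theorem and (A1), the right side differs from $\Delta_t-\nabla R(b+\Delta_t)$ by at most $(C|\Delta_t|\sqrt L)^{L+1}$. The map $\Delta\mapsto\Delta-\nabla R(b+\Delta)$ fixes $\beta^*-b$, and it has Lipschitz constant $O(\eta)$ on a ball of radius $O(\eta)$ about zero. Induction gives, for $L\ge C$,
\begin{equation}\label{converge}
|\Delta_t|\le C\eta\quad\text{for all }t,\qquad|b+\Delta_{L+1}-\beta^*|\le e^{-5L}.
\end{equation}

Corollary \ref{subexp} will be used in the following form, obtained by rescaling and taking $\delta=1/100$, with $3L$ in place of $L$.

\medskip\noindent
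{\bf (N)} From $N$ copies of a $\nu$-sub-exponential vector $U$, with $\nu$ known and $CpL^7\le N\le n$, one can produce $\Nor(EU,C\nu^2I/N)$ with error $e^{-3L}$.

\medskip
In particular, taking $U=\phi'(z^Tb)z$, one batch produces $\Nor(c,\sigma^2I/2)$, where $\sigma^2=C_0/m$ for a constant $C_0\ge1$. This handles the first term in \eqref{iteration}. The next two lemmas handle the others. In both, $\Delta$ is a fixed unknown vector with $|\Delta|\le C\eta$.

\subsection{The linear term}

Applying $\Gamma$ to a normal observation of $\Delta$ gives a covariance that involves the unknown matrix $\Gamma^2$. The remedy is to add noise whose covariance involves $\Gamma$ in the opposite way.

\begin{lemma}\label{linear}
From $Y\sim\Nor(\Delta,2\sigma^2I)$ and $L+1$ batches, one can produce $\Nor(\Gamma\Delta,I/(Ln))$ with error $CLe^{-3L}$.
\end{lemma}
\begin{proof}
Put $T=L^4\Gamma$ and $\varsigma=\sqrt2\sigma$, so that $\|T\|_{op}\le C/L$. For a known vector $u$ with $|u|\le C\eta$, the vector $L^4\{u-\phi''(z^Tb)zz^Tu\}$ has mean $Tu$ and is $(C/L)$-sub-exponential. By (N), one batch answers the query $u$ with $Tu+\varsigma\xi$, where $\xi$ is a fresh standard normal vector, with error $e^{-3L}$. For the moment treat all such answers as exact.

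Consider the function
\[
f(t)=\Big(L+2-t^2-\sum_{j=0}^{L-1}t^{2j}\Big)^{1/2}.
\]
On the closed complex unit disc the radicand has real part at least one. So $f$ is analytic there, and its Taylor coefficients $f_j$ are real with $|f_j|\le\sqrt{2L+3}$. Draw $\zeta\sim\Nor(0,I)$, and use $L$ queries to compute
\[
u_L=\varsigma f_L\zeta,\qquad u_j=(Tu_{j+1}+\varsigma\xi_j)+\varsigma f_j\zeta\quad(j=L-1,\dots,0).
\]
One more query gives $TY+\varsigma\xi$. The sum $u_0+TY+\varsigma\xi$ is normal, with mean $T\Delta$ and covariance
\[
\varsigma^2\Big\{\Big(\sum_{j=0}^Lf_jT^j\Big)^2+\sum_{j=0}^{L-1}T^{2j}+T^2+I\Big\}=(L+3)\varsigma^2(I+\Xi),
\]
where $\|\Xi\|_{op}\le C(C/L)^{L+1}$ by the choice of $f$. Dropping $\Xi$ costs at most $C\sqrt p\,\|\Xi\|_{op}\le e^{-3L}$ in total variation.

Except with probability $CLe^{-3L}$, every query has norm at most $|\Delta|+C\varsigma\sqrt{L(p+L)}\le C\eta$, so the queries are admissible. Division by $L^4$ gives mean $\Gamma\Delta$ and variance $(L+3)\varsigma^2L^{-8}\le CL^{-3}/n\le1/(Ln)$.
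\end{proof}

\subsection{The nonlinear term and corrected scores}

A single normal observation of $\Delta$ can be turned into many margins $z_i^T\Delta$ observed with independent normal errors. This is a measurement error problem of the kind treated by Stefanski (1989) and Buzas (2009).

\begin{lemma}\label{nonlinear}
From $Y\sim\Nor(\Delta,2\sigma^2I)$ and one batch, one can produce $\Nor(Q(\Delta),I/(Ln))$ with error $Ce^{-3L}$.
\end{lemma}
\begin{proof}
Put $\tau=L^{-4}$ and $N=\lfloor c_0\tau^2m\rfloor$, where $c_0$ is a small constant. Then $N$ is of order $n/L^{12}\ge pL^{14}$. Let $Z$ be the matrix with rows $z_1^T,\dots,z_N^T$. By (A1) and the net argument used above, $\|Z\|_{op}^2\le CN$ except with probability $e^{-3L}$. For small $c_0$ this implies $2\sigma^2ZZ^T\preceq\tau^2I$.

Add to $ZY$ a centered normal vector with covariance $\tau^2I-2\sigma^2ZZ^T$. Given $Z$, the result is $\Nor(Z\Delta,\tau^2I)$. With error $e^{-3L}$, this produces $N$ independent copies of
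\[
(z,v),\qquad v=z^T\Delta+\tau e,
\]
where $e\sim\Nor(0,1)$ is independent of $z$.

With $\zeta\sim\Nor(0,1)$ and $\mathrm i=\sqrt{-1}$, define the real, computable function
\[
h(z,v)=\sum_{j=2}^La_j(z)\,E_\zeta(v+\mathrm i\tau\zeta)^j .
\]
The distribution of $e+\mathrm i\zeta$ is invariant under rotation, so $E(e+\mathrm i\zeta)^k=0$ for $k\ge1$. It follows that $E[z\,h(z,v)]=Q(\Delta)$.

The variable $v$ is sub-Gaussian with constant $C\tau$, so $\Pr(|v|>C_1\tau\sqrt L)\le e^{-10L}$ for a constant $C_1$. Also $|E_\zeta(v+\mathrm i\tau\zeta)^j|\le(|v|+\tau\sqrt j)^j$. Summing over $j\ge2$ shows that $Eh^4\le1$, and that $|h|\le C\tau^2L$ when $|v|\le C_1\tau\sqrt L$. Hence
\[
U=z\,h(z,v)\,\mathbf 1\{|v|\le C_1\tau\sqrt L\}
\]
is $C\tau^2L$-sub-exponential, and $|EU-Q(\Delta)|\le Ce^{-5L}$ by H\"older's inequality.

By (N), a normal observation of $EU$ can be produced with variance $C\tau^4L^2/N\le CL^{-2}/n$. Enlarge this variance to $1/(Ln)$. Replacing $EU$ by $Q(\Delta)$ then costs at most $C\sqrt{Ln}\,e^{-5L}\le e^{-3L}$.
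\end{proof}

\subsection{Assembling the estimator}

\begin{proof}[Proof of Theorem \ref{main}]
Start from $Y_0\sim\Nor(0,\sigma^2I)$. Suppose $Y_t\sim\Nor(\Delta_t,\sigma^2I)$ has been produced. For a fresh standard normal $\xi$, the vectors $Y_t+\sigma\xi$ and $Y_t-\sigma\xi$ are independent, and each is $\Nor(\Delta_t,2\sigma^2I)$. Apply Lemma \ref{linear} to the first and Lemma \ref{nonlinear} to the second, and use one more batch to produce $\Nor(c,\sigma^2I/2)$. The three outputs are independent. Combining them as in \eqref{iteration} gives a normal vector with mean $\Delta_{t+1}$ and variance $\sigma^2/2+2/(Ln)\le\sigma^2$. Enlarging the variance to $\sigma^2$ gives $Y_{t+1}$.

Continue until $Y_L$ is obtained, and then perform one more round in which $c$ is treated differently. At most $2L^2$ batches are used elsewhere, which leaves $n'\ge(1-2/L^2)n$ observations. The eigenvalues of $\hat B$ lie between $1/C$ and $C$, and
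\[
\operatorname{Cov}\{\phi'(z^Tb)z\}\preceq\tilde B\equiv(1+1/L)\hat B .
\]
Apply Corollary \ref{subexp} to $\tilde B^{-1/2}\phi'(z^Tb)z$ on these $n'$ observations, with $\delta=1/L$ and with $3L$ in place of $L$. This is allowed because $n'\ge CpL^{15}$. The last round then yields $\Nor(\Delta_{L+1},\hat\Omega/n)$, where
\[
\hat\Omega=\frac n{n'}\Big(1+\frac{12}L\Big)\tilde B+\frac2L\,I .
\]
Let $\hat\beta$ be $b$ plus this vector.

By \eqref{converge}, replacing the mean of $\hat\beta$ by $\beta^*$ costs at most $C\sqrt n\,e^{-5L}$. All the errors together, including the probability that the bounds for the first two batches fail, are at most $CL^2e^{-3L}\le e^{-L}$. The matrix $\hat\Omega$ and the change of coordinates depend only on those two batches, on which we have conditioned. This proves the first assertion.

In the present coordinates $\|A-I\|_{op}\le C\eta$, so $\|\hat\Omega-\Omega\|_{op}\le C/L$, while $\Omega\succeq I/C$. This gives the second assertion, which is unchanged on returning to the original coordinates.
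\end{proof}

\begin{example}
Take logistic loss, with $p\le n/(\log n)^{27}$ and $n$ large. The ellipsoid
\[
\{\beta:\ n(\hat\beta-\beta)^T\hat\Omega^{-1}(\hat\beta-\beta)\le\chi^2_{p,1-\alpha}\}
\]
covers $\beta^*$ with probability within $1/n$ of $1-\alpha$. The same accuracy holds for normal-theory simultaneous intervals over any family of contrasts. Any rule that controls the false discovery rate for a normal vector with known covariance does so here, to within $1/n$. If the logistic model is correct, then $\beta^*$ is the regression coefficient and $\Omega$ is the inverse Fisher information. If it is not, all of these statements remain true for the minimizer of the risk.
\end{example}

\section{Conclusion}

The variance and sensitivity of a margin-based score continue to govern inference far beyond the range in which the empirical minimizer is normal. Their ratio is the number of observations that suffices for each draw from the population Gibbs distribution. For a linear loss this number cannot be reduced, and it yields a normal observation of an arbitrary sub-exponential mean. Together with corrected scores, it yields a normal estimator of the whole coefficient vector, with the sandwich covariance, in nearly linear dimension and without a model for the outcome.

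The results establish what is possible, and they are not a practical recipe. In particular, the powers of the logarithm are large and have not been optimized. Condition (A2) also excludes some familiar losses. Exponential loss has an unbounded derivative, and hinge and Laplace loss are not analytic. Whether the conclusion of Theorem \ref{main} holds for them is left open.

\end{document}
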